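# Leave-Out Cross-Validation for Density Estimation Based on Highly Persistent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many neighbours should be deleted when a kernel density estimator is cross-validated on data whose mixing time τ may be of any order smaller than the sample size n. Here τ controls pairwise maximal correlations and β-mixing coefficients. For a bounded density, deleting a fixed fraction of the sample gives, with high probability, an integrated squared error at most 1 + ε times that of the best candidate bandwidth, plus a remainder of order τ/n. The bound is nonasymptotic, has no logarithmic factor, and requires no smoothness, joint densities or knowledge of τ. It holds for a class of kernels with monotone Fourier transforms, including the normal kernel on a geometric grid of bandwidths and the Laplace kernel on all bandwidths. Gaussian autoregressions show that no estimator can achieve a remainder of smaller order. For these processes, with the normal kernel in dimension at least three, we find the exact order of the number of neighbours that must be deleted. It follows that no vanishing fraction works in general.

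*Key words and phrases.* Kernel density estimation, bandwidth selection, leave-out sequence, oracle inequality, effective sample size, high-frequency data.

## 1. Introduction

Let $X_1,\dots,X_n$ be possibly dependent random vectors in $\mathbb R^d$, each with density $f$. We consider the kernel estimator and its integrated squared error,

$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad \mathrm{ISE}(h)=\int(\hat f_h-f)^2,$$

where $K_h(u)=h^{-d}K(u/h)$. For independent data, the cross-validated bandwidth of Rudemo (1982) and Bowman (1984) is asymptotically as good as the minimizer of ISE [Stone (1984)]. For dependent data, Hart and Vieu (1990) proposed ignoring pairs that are close in time. With weight function 1, their criterion is

$$CV_l(h)=\int\hat f_h^2-\frac2N\sum_{|i-j|>l}K_h(X_i-X_j),\qquad N=(n-l)(n-l-1).\tag{1.1}$$

For a fixed process with a smooth density and fast α-mixing, they proved asymptotic optimality for every $l$ from 0 up to a small power of $n$. Yet $l$ mattered in their simulations of a strongly correlated autoregression, and their Remark 2.3 leaves its choice as an open problem. Later work on fixed processes, including long-range dependent ones, again found little first-order role for $l$ [see Hall, Lahiri and Truong (1995) and, in particular, Claeskens and Hall (2002)].

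The problem becomes visible when the dependence is allowed to grow with $n$, as it does for a frequently sampled trajectory or a Markov chain that takes small steps. The variance of $\hat f_h$ then need not be of order $1/(nh^d)$. Its form depends on the sampling frequency and on the local geometry of the path [Castellana and Leadbetter (1986) and Dalalyan and Reiß (2007)]. Sköld (2001) corrects the bias of cross-validation for smooth continuous-time processes. The adaptive procedures of Comte and Merlevède (2002), Strauch (2018) and Amorino and Gloter (2021) are built on variance bounds for specified classes of processes and do not have leading constant one. The closest oracle inequalities with leading constant tending to one are those of Lerasle (2011). They concern projection estimators, a fixed process and resampling of blocks shorter than $\sqrt n$.

Our main result is that one need not estimate the dependence in order to choose $l$. Suppose that $f$ is bounded, that the mixing time $\tau$ defined in Section 2.1 is small compared with $n$, and that the kernel and bandwidths satisfy the conditions of Section 2.2. Then, with $l=\lceil n/4\rceil$, the minimizer $\hat h$ of (1.1) satisfies

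$$\mathrm{ISE}(\hat h)\le(1+\varepsilon)\inf_h\mathrm{ISE}(h)+O_P(\tau/n).$$

To our knowledge, no bandwidth selector was known to have this property uniformly in $\tau$. Deleting a fixed fraction of the sample was suggested for prediction problems by Burman, Chow and Nolan (1994), together with a correction for the lost data. Criterion (1.1) needs no correction, because its first term uses the whole sample.

Section 3 returns to the Gaussian autoregression simulated by Hart and Vieu, now with a coefficient that may tend to one. We show there that the remainder $\tau/n$ is unavoidable, and for $d\ge3$ we determine exactly which leave-out sequences work. Proofs are in Section 4.

## 2. Optimality under persistent dependence

**2.1. Measuring persistence.** Let $r(k)$ be the supremum of $|\mathrm{corr}(u(X_i),w(X_{i+k}))|$ over $i$ and over square integrable functions $u,w$. Let $\beta(k)$ be the maximum over $j$ of the total variation distance between the joint law of $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+k}$ and the product of their laws. See Bradley (2005) for background. We call $\tau$ a *mixing time* of the sample if

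(D.1) $\quad 1+2\sum_{k\ge1}r(k)\le\tau$;

(D.2) $\quad\beta(k)\le\tau/k$ for all $k\ge1$.

The ratio $n/\tau$ plays the part of an effective sample size. Stationarity is not assumed, and the law of the sample may change with $n$.

Two examples indicate the scope. If the data are functions of a stationary Markov chain that is within total variation distance $1/4$ of equilibrium after $t$ steps from every starting point, one may take $\tau=Ct$. If they are observations at spacing $\Delta\le1$ of a continuous-time process whose two coefficients decay exponentially, one may take $\tau=C/\Delta$. In the second case $n/\tau$ is proportional to the length of the observation period, whatever the sampling frequency.

**2.2. The oracle inequality.** The only assumption on the density is

(F.1) $\quad f\le M<\infty$.

Let $\kappa$ be the Fourier transform of $K$. We assume:

(K.1) $\kappa$ is even, continuous and integrable, $0\le\kappa\le1$ and $\kappa(0)=1$;

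(K.2) the function $\omega=(1-\kappa)/\kappa$, with values in $[0,\infty]$, satisfies $\omega(at)\ge a\,\omega(t)$ for $a\ge1$;

(K.3) there is a probability density $G$ whose Fourier transform $g$ is nonincreasing along rays from the origin and satisfies $g\le\kappa\le\Lambda g$ for some $\Lambda<\infty$.

The set $H$ of available bandwidths satisfies one of the following:

(H.1) $H=\{q^j:j\in\mathbb Z\}$ for some $q>1$;

(H.2) $H=(0,\infty)$, $\kappa$ is continuously differentiable, and $|t\cdot\nabla\kappa(t)|\le\nu\kappa(t)(1-\kappa(t))$ for some $\nu<\infty$.

The selected bandwidth $\hat h(l)$ is any minimizer of $CV_l$ over a nonempty compact set $H_n\subset H$, which may be arbitrarily large.

**THEOREM 1.** *Assume (D.1), (D.2), (F.1), (K.1)–(K.3) and either (H.1) or (H.2). Let $2\le l\le n/2$, $0<\varepsilon\le1/2$ and $0<\delta<1$. There is a random variable $\zeta$, not depending on $h$, such that with probability at least*

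$$1-\delta-32\,(n/l)\,\beta(\lceil l/2\rceil)\ \ge\ 1-\delta-64\,n\tau/l^2$$

*we have*

$$|CV_l(h)-\zeta-\mathrm{ISE}(h)|\le\varepsilon\,\mathrm{ISE}(h)+C\varepsilon^{-3}M\tau/n\qquad\text{for all }h\in H.\tag{2.1}$$

*On the same event,*

$$\mathrm{ISE}(\hat h(l))\le(1+4\varepsilon)\inf_{h\in H_n}\mathrm{ISE}(h)+4C\varepsilon^{-3}M\tau/n.\tag{2.2}$$

*The constant $C$ depends only on $\delta$, $\Lambda$, and $q$ or $\nu$.*

We call $\hat h(l_n)$ *asymptotically optimal* if $\mathrm{ISE}(\hat h(l_n))/\inf_{H_n}\mathrm{ISE}\to1$ in probability. The following is immediate.

**COROLLARY 1.** *Fix $K$ and $H$ as in Theorem 1. Let the $n$th sample satisfy (D.1), (D.2) and (F.1) with $\tau_n=o(n)$ and $M_n$, and suppose that*

$$\frac n{M_n\tau_n}\inf_{h\in H_n}\mathrm{ISE}(h)\to\infty\quad\text{in probability}.\tag{2.3}$$

*If $l_n\le n/2$ and $\liminf l_n/n>0$, then $\hat h(l_n)$ is asymptotically optimal.*

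Condition (2.3) says that the best bandwidth converges more slowly than the parametric rate for the effective sample size.

**REMARK 2.1 (Kernels).** The normal kernel satisfies (K.1)–(K.3) with $\Lambda=1$, so on a grid the constant $C$ does not depend on the dimension. Higher orders are allowed. For an integer $p\ge1$ one may take $\kappa=1-(1-g)^p$ with $g$ normal and $\Lambda=p$. The flat-top kernel $\kappa(t)=\prod_j\min\{1,2(1-|t_j|)_+\}$ qualifies with $g(t)=\prod_j(1-|t_j|)_+$.

Conditions (K.1)–(K.3) and (H.2) all hold for the product Laplace kernel. They also hold for $\kappa(t)=(1+|t|^{2p})^{-1}$, $2p>d$, with $g(t)=(1+|t|^2)^{-p}$.

**REMARK 2.2 (Choice of the leave-out number).** The remainder in (2.2) does not depend on $l$. Taking $l$ as large as $n/2$ therefore costs nothing to first order, whereas Theorem 3 below shows that taking it too small can cost an unbounded factor.

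**REMARK 2.3 (Limitations).** Theorem 1 does not contain the theorem of Hart and Vieu. It uses β-mixing and maximal correlations instead of α-mixing, and it gives statements in probability rather than almost surely. It excludes kernels whose Fourier transforms change sign. We have not optimized the dependence on $\varepsilon$ and $\delta$, and we do not study the second-order effect of $l$.

## 3. The autoregressive model

In this section $K$ is the standard normal density on $\mathbb R^d$, $H$ is a grid as in (H.1), and

$$X_j=\rho X_{j-1}+(1-\rho^2)^{1/2}Z_j,\qquad\rho=e^{-\Delta},\quad0<\Delta=\Delta_n\le1,\quad T=n\Delta\to\infty,\tag{3.1}$$

where $X_1,Z_2,Z_3,\dots$ are independent standard normal vectors. Thus $\Delta\asymp1-\rho$. Here $r(k)=\rho^k$, and Pinsker's inequality gives $\beta(k)\le C\rho^k$. Hence we may take $\tau/n=C/T$.

Our first result says that deleting a fixed fraction is asymptotically optimal in this model, except in a range where every method can fail.

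**THEOREM 2.** *Assume (3.1).*

*(i) Suppose that $d\ge2$, or that $d=1$ and $n\Delta^5\to\infty$. Then $\hat h(\lceil n/4\rceil)$ is asymptotically optimal for any compact sets $H_n\subset H$.*

*(ii) Suppose that $d=1$ and $n\Delta^5$ is bounded. For every $A<\infty$ there are $c>0$ and a second sequence of stationary Gaussian autoregressions, with variance tending to 1 and parameter $\Delta^\dagger\sim\Delta$, with the following property. For all large $n$ and every estimator $\tilde f$, under at least one of the two laws,*

$$P\Big[\int(\tilde f-f)^2\ge A\Big(\inf_{h\in H}\mathrm{ISE}(h)+T^{-1}\Big)\Big]\ge c.$$

*Here $f$ and ISE refer to the marginal density of that law.*

Part (ii) shows that the remainder in (2.2) cannot be replaced by $o(\tau/n)$, even if one allows an arbitrary estimator and an arbitrary leading constant.

Next we find how many observations have to be left out. Put

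$$h_*=T^{-1/(d+2)},\qquad l_n^*=h_*^2/\Delta=n^{-2/(d+2)}\Delta^{-(d+4)/(d+2)}.$$

**THEOREM 3.** *Assume (3.1) with $d\ge3$ and let $0\le l_n\le n/2$. The minimizer of $CV_{l_n}$ over $H_n=[1/T,1]$ is asymptotically optimal if and only if*

$$(l_n+1)/l_n^*\to\infty.$$

*If $(l_n+1)/l_n^*\to0$, then $\mathrm{ISE}(\hat h(l_n))/\inf_{H_n}\mathrm{ISE}\to\infty$ in probability, both for this $H_n$ and for $H_n=H\cap[1/T,1]$.*

**COROLLARY 2.** *For the normal kernel, a geometric grid and $d\ge3$, a sequence $0\le l_n\le n/2$ gives asymptotic optimality for all samples and sets $H_n$ admitted in Corollary 1 if and only if $\liminf l_n/n>0$.*

**REMARK 3.1.** The number $l_n^*$ is the time the process needs to travel the distance $h_*$. It is of smaller order than the correlation time $1/\Delta$. In the setting of Theorem 3, ordinary cross-validation ($l_n=0$) is asymptotically optimal exactly when $n^{2/(d+4)}(1-\rho)\to\infty$.

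**REMARK 3.2.** In the univariate simulation of Hart and Vieu with $n=200$, the quantity $n\Delta^5$ is about 7 at $\rho=0.6$ and about 0.1 at $\rho=0.8$. The change in behaviour that they observed lies between these two values. This agreement with Theorem 2 is only suggestive, since the theorem is asymptotic.

## 4. Proofs

**4.1. Proof of Theorem 1.** We work with Fourier transforms. Write

$$\langle a,a'\rangle=(2\pi)^{-d}\,\mathrm{Re}\int a\,\overline{a'},\qquad\|a\|^2=\langle a,a\rangle.$$

For finite vectors of functions, sum over the components. Let $\varphi$ be the characteristic function of $f$, and put

$$e_j(t)=e^{it\cdot X_j}-\varphi(t),\qquad S_I=\sum_{j\in I}e_j,\qquad S=S_{\{1,\dots,n\}}.$$

Let $\kappa_h(t)=\kappa(ht)$, $g_h(t)=g(ht)$ and $\psi_h=\kappa_h(1-\kappa_h)$, with $\kappa_\infty=g_\infty=0$. Both $\kappa_h$ and $g_h$ are nonincreasing in $h$.

For $a\in L^1\cap L^2$ we have $\langle a,e_j\rangle=u(X_j)-Eu(X_j)$, where $u$ is the real part of the inverse transform of $a$. Its variance is at most $M\|a\|^2$. Hence (D.1) gives, for nonrandom $a_j$,

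$$E\Big(\sum_j\langle a_j,e_j\rangle\Big)^2\le M\tau\sum_j\|a_j\|^2.\tag{4.1}$$

Define $b(h)=\|(1-\kappa_h)\varphi\|^2$, $v(h)=\|\kappa_hS/n\|^2$ and

$$U(h)=\frac1N\sum_{|i-j|>l}\langle\kappa_he_i,e_j\rangle,\qquad Y=\sum_jc_je_j,\qquad c_j=\frac2N\#\{i:|i-j|>l\}-\frac1n.$$

Since $N\ge n^2/8$, we have $|c_j|\le C/n$ and $|c_{j+1}-c_j|\le C/n^2$. Using Parseval's identity and $K_h(X_i-X_j)=\langle\kappa_h(\varphi+e_i),\varphi+e_j\rangle$, we obtain

$$\mathrm{ISE}(h)=b(h)+v(h)-2\langle\psi_h\varphi,S/n\rangle,\tag{4.2}$$

$$CV_l(h)-\zeta-\mathrm{ISE}(h)=2\langle(1-\kappa_h)\varphi,Y\rangle-2U(h),\tag{4.3}$$

where $\zeta=-\int f^2-2\langle\varphi,Y\rangle$. Here $\langle\varphi,Y\rangle$ is defined by mean-square continuity from (4.1).

Put $s=M\tau/n$ and $\theta=15/16$. A nonnegative random variable $D$ *has size* $a$ if $ED^\theta\le Ca^\theta$. This holds whenever $P(D>x)\le Ca/x$ for all $x>0$. Since $x\mapsto x^\theta$ is subadditive, a sum of variables with sizes $a_i$ has size $(\sum a_i^\theta)^{1/\theta}$, whatever their dependence. Variables called $D$ never depend on $h$.

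The theorem follows from three lemmas, each under its assumptions.

**LEMMA 1.** *Let $u\ge1$. For any family of at most $u$ disjoint intervals $I\subset\{1,\dots,n\}$ there is $D$ of size $s$ such that*

$$\sum_I\|\kappa_hS_I\|^2\le Cu^{1/8}n^2\,(v(h)+D)\qquad\text{for all }h>0.$$

**LEMMA 2.** *There is $D$ of size $\varepsilon^{-3}s$ such that, for all $h\in H$,*

$$|\langle\psi_h\varphi,S/n\rangle|+|\langle(1-\kappa_h)\varphi,Y\rangle|\le C\varepsilon\,(b(h)+v(h))+D.$$

**LEMMA 3.** *On a possibly enlarged probability space there is $D$ of size $\varepsilon^{-3}s$ such that, outside an event of probability at most $32(n/l)\beta(\lceil l/2\rceil)$,*

$$|U(h)|\le C\varepsilon\,v(h)+D\qquad\text{for all }h\in H.$$

Indeed, (4.2) and Lemma 2 with a small fixed $\varepsilon$ give

$$b(h)+v(h)\le2\,\mathrm{ISE}(h)+D\qquad\text{for all }h\in H,\tag{4.4}$$

with $D$ of size $s$. Insert Lemmas 2 and 3 and (4.4) into (4.3), divide $\varepsilon$ by a constant, and apply Markov's inequality to $D^\theta$. This proves (2.1). Inequality (2.2) follows from $CV_l(\hat h(l))\le CV_l(h)$ for $h\in H_n$. □

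**4.2. A self-normalized maximal inequality.** We know nothing about the shape of $Ev(h)$, nor whether $v(h)$ is close to it. The following proposition therefore uses realized norms. The use of monotonicity to avoid a logarithm comes from Kneip's (1994) theory of ordered smoothers. The treatment of $\psi_h$ is the square-function device of Littlewood–Paley theory [Stein (1970)].

**PROPOSITION 1.** *Assume (K.1)–(K.3) and (H.1) or (H.2). Let $A$ and $B$ be vectors of bounded functions of $t$, with $A$ nonrandom, and suppose that $E\langle a,B\rangle^2\le\sigma^2\|a\|^2$ for all nonrandom $a\in L^1\cap L^2$. For $0<\varepsilon\le1$ there is $D\ge0$ with $P(D>x)\le C\varepsilon^{-3}\sigma^2/x$ for all $x>0$, such that*

*(a) $|\langle g_hA,g_hB\rangle|\le\varepsilon(\|g_hA\|^2+\|g_hB\|^2)+D$ for all $h>0$;*

*(b) $|\langle\kappa_hA,B\rangle|\le\varepsilon(\|\kappa_hA\|^2+\|\kappa_hB\|^2)+D$ for all $h\in H$.*

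*If $B$ has one component, then also*

*(c) $|\langle\psi_h\varphi,B\rangle|\le\varepsilon b(h)+D$ for all $h\in H$;*

*(d) $|\langle(1-\kappa_h)\varphi,B\rangle|\le\varepsilon(b(h)+\|\kappa_hB\|^2)+D$ for all $h\in H$.*

PROOF. Constant multiples of $\varepsilon$ can be removed by rescaling, and additive terms $C\sigma^2/\varepsilon$ can be absorbed into $D$.

We use the following fact repeatedly. Let $y_m=\sigma^2(1+\eta)^m$ for $m\ge0$, where $0<\eta\le1$, and suppose that $E\xi_m^2\le C\sigma^2y_m$. Chebyshev's inequality and the summation of two geometric series give

$$P\Big[\sup_m(|\xi_m|-\varepsilon y_m)>x\Big]\le C\sigma^2\sum_m\min\Big(\frac{y_m}{x^2},\frac1{\varepsilon^2y_m}\Big)\le\frac{C\sigma^2}{\eta\varepsilon x}.\tag{4.5}$$

*Proof of (a).* Take $\eta=\varepsilon^2$. The function $Q(h)=\|g_hA\|^2$ is continuous and nonincreasing, and it tends to 0 at infinity. Let $h_m\le\infty$ be the largest solution of $Q(h)+\sigma^2=y_m$, when one exists. Then (4.5) applies to $\xi_m=\langle g_{h_m}^2A,B\rangle$.

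Given $h$, choose $m$ with $y_m\le Q(h)+\sigma^2<y_{m+1}$. Then $h_m$ exists and $h\le h_m$. The Cauchy–Schwarz inequality with the weight $g_h^2-g_{h_m}^2\ge0$ yields

$$|\langle g_h^2A,B\rangle-\xi_m|\le(Q(h)-Q(h_m))^{1/2}\|g_hB\|\le\varepsilon\,(y_m+\|g_hB\|^2).$$

This proves (a). The same argument proves (a) with $\kappa$ in place of $g$.

*Proof of (b) and (c).* Let $\mu$ be counting measure on $H$ under (H.1), and $dh/h$ under (H.2). For every $t$ and every $h'>0$,

$$\int_{h\ge h'}\psi_h^2\,d\mu\le C\kappa_{h'}^2,\qquad\int_{h\le h'}\psi_h^2\,d\mu\le C(1-\kappa_{h'})^2.\tag{4.6}$$

To see this, note that $\psi_h(t)\le\min\{\omega(ht),1/\omega(ht)\}$. By (K.2), this bound decays at least exponentially in $\log h$ on both sides of the point where $\omega(ht)$ reaches 1. Hence the full integral is bounded. If $\kappa_{h'}\le1/2$, the first integral is at most $C\omega(h't)^{-2}\le4C\kappa_{h'}^2$. If $\kappa_{h'}\ge1/2$, the second is at most $C\omega(h't)^2\le4C(1-\kappa_{h'})^2$. The other cases follow from the bound on the full integral.

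Under (H.1), bound a supremum of squares by their sum. Under (H.2), use the inequality $\sup\xi^2\le\int\{\xi^2+(h\xi')^2\}\,dh/h$, valid on any half-line in $\log h$, and the bound $|h\,\partial_h\psi_h|\le\nu\psi_h$. In both cases (4.6) gives

$$E\sup_{h\in H,\,h\ge h'}\langle\psi_hA,B\rangle^2\le C\sigma^2\|\kappa_{h'}A\|^2,\qquad E\sup_{h\in H,\,h\le h'}\langle\psi_h\varphi,B\rangle^2\le C\sigma^2b(h').$$

By monotone convergence, (4.5) applies with $\eta=1$ to

$$\xi_m=\sup\{|\langle\psi_hA,B\rangle|:h\in H,\ \|\kappa_hA\|^2\le y_m\}.$$

Taking for each $h$ the least admissible $m$, we get $|\langle\psi_hA,B\rangle|\le2\varepsilon\|\kappa_hA\|^2+D$. Since $\kappa_h=\kappa_h^2+\psi_h$, this and (a) for $\kappa$ prove (b). The same argument with $\xi_m=\sup\{|\langle\psi_h\varphi,B\rangle|:h\in H,\ b(h)\le y_m\}$ proves (c).

*Proof of (d).* Take $\eta=\varepsilon^2$. The function $b$ is continuous and nondecreasing on $(0,\infty]$, with $b(0+)=0$. Put $h_m=\sup\{h:b(h)\le y_m\}$ and $\xi_m=\langle(1-\kappa_{h_m}^2)\varphi,B\rangle$, so that $E\xi_m^2\le4\sigma^2y_m$.

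Given $h$, take the least $m$ with $b(h)\le y_m$. Then $h\le h_m$ and

$$\|(\kappa_h-\kappa_{h_m})\varphi\|^2\le b(h_m)-b(h)\le\varepsilon^2b(h)+\sigma^2.$$

Because $0\le\kappa_h^2-\kappa_{h_m}^2\le2\kappa_h(\kappa_h-\kappa_{h_m})$, it follows that

$$|\langle(1-\kappa_h^2)\varphi,B\rangle-\xi_m|\le2(\varepsilon^2b(h)+\sigma^2)^{1/2}\|\kappa_hB\|\le\varepsilon(b(h)+\|\kappa_hB\|^2)+\sigma^2/\varepsilon.$$

Now use (4.5), part (c) and the identity $1-\kappa_h=(1-\kappa_h^2)-\psi_h$. □

**4.3. Proof of Lemma 1.** We show that adjacent stretches of data cannot cancel each other. Nearby observations are handled by positivity, and distant ones by Proposition 1.

The function $F=G_h*G_h$ is a probability density, so $F*f\le M$. Therefore, for all $i$, $j$ and $h$,

$$\langle g_he_i,g_he_j\rangle=F(X_i-X_j)-F*f(X_i)-F*f(X_j)+\int(F*f)f\ge-2M.\tag{4.7}$$

Fix $\eta=1-2^{-1/32}$. Let the interval $J$ immediately follow the interval $I$, put $m=|I|+|J|$, and define

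$$D_{I,J}=\sup_h\big\{(1-\eta)(\|g_hS_I\|^2+\|g_hS_J\|^2)-\|g_hS_{I\cup J}\|^2\big\}_+.$$

We claim that

$$P(D_{I,J}>x)\le CmM\tau/x.\tag{4.8}$$

Given $x$, let $k=\lfloor x/(8mM)\rfloor$, and obtain $I'$ by deleting the last $\min(k,|I|)$ points of $I$. By (4.7),

$$\|g_hS_{I\cup J}\|^2\ge\|g_hS_I\|^2+\|g_hS_J\|^2+2\langle g_hS_{I'},g_hS_J\rangle-4Mk|J|$$

and

$$\|g_hS_{I'}\|^2\le\|g_hS_I\|^2+4Mk|I|.$$

Since $4Mkm\le x/2$, we have $D_{I,J}\le x$ whenever

$$2|\langle g_hS_{I'},g_hS_J\rangle|\le\eta(\|g_hS_{I'}\|^2+\|g_hS_J\|^2)+x/2\qquad\text{for all }h.$$

If the observations in $I'$ were independent of those in $J$, this would fail with probability at most $C|J|M\tau/x$. That follows by conditioning on the former and applying (4.1) and Proposition 1(a). Under the true law the probability is larger by at most $\beta(k+1)\le8mM\tau/x$. This proves (4.8).

Complete the given family to a partition of $\{1,\dots,n\}$ into at most $2u+1$ intervals. Merge neighbours in pairs for $p=\lceil\log_2(2u+1)\rceil$ rounds, until one interval remains. This gives

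$$\sum_I\|g_hS_I\|^2\le2^{p/32}(\|g_hS\|^2+D'),$$

where $D'$ is the sum of $D_{I,J}$ over all merges. There are at most $2u$ merges, and their lengths $m$ add up to at most $pn$. By (4.8) and concavity,

$$E(D')^\theta\le Cu^{1-\theta}(pnM\tau)^\theta.$$

So $D'$ has size $pu^{1/15}n^2s$. Since $1/32+1/15<1/8$ and $g\le\kappa\le\Lambda g$, the lemma follows. □

**4.4. Proof of Lemma 2.** By (4.1), both $B=S/n$ and $B=Y$ satisfy the hypothesis of Proposition 1 with $\sigma^2=Cs$. In view of parts (c) and (d), it suffices to show that

$$\|\kappa_hY\|^2\le C(v(h)+D)\qquad\text{for all }h,\tag{4.9}$$

with $D$ of size $s$.

For $m=1,2,4,\dots$, let $c^{[m]}$ be obtained by averaging the sequence $c$ over each of the intervals $(am,(a+1)m]\cap[1,n]$, $a\ge0$. Then $c$ is the sum of a constant of order $1/n$ and the differences $c^{[m]}-c^{[2m]}$ for $m<n$.

Put $u_m=n/m$. The difference at level $m$ is bounded by $C/(nu_m)$ and is constant on each of at most $2u_m$ intervals. The Cauchy–Schwarz inequality and Lemma 1 give

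$$\|\kappa_hY\|\le Cv(h)^{1/2}+C\sum_mu_m^{-7/16}(v(h)+D_m)^{1/2},$$

where each $D_m$ has size $s$. The $u_m$ exceed 1 and form a geometric progression. A second use of Cauchy–Schwarz gives (4.9) with $D=\sum_mu_m^{-7/16}D_m$. □

**4.5. Proof of Lemma 3.** For $m=1,2,4,\dots$ below $n$ and $a\ge0$, let

$$I=(2am,(2a+1)m]\cap[1,n-l],\qquad J=((2a+1)m,(2a+2)m]\cap[1,n-l].$$

Every pair $(i,j)$ with $j-i>l$ lies in exactly one rectangle $I\times(J+l)$. Hence

$$\tfrac12NU(h)=\sum_m\sum_a\langle\kappa_hS_I,S_{J+l}\rangle.\tag{4.10}$$

Discard the terms with $J$ empty. At most $u_m=n/m$ terms remain at level $m$.

Let $p$ be the power of two with $l/4<p\le l/2$. We sort the terms into groups, each having left and right blocks of indices.

- For $m\ge p$, a group consists of the terms of one level whose values of $a$ are congruent modulo 7. Its left blocks are the intervals $I$ and its right blocks are the intervals $J+l$.
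- For $m<p$, the set $I\cup J$ lies in one interval $W=(a'p,(a'+1)p]\cap[1,n-l]$. A group consists of all terms, of all levels $m<p$, whose values of $a'$ are congruent modulo 7. Its left blocks are the intervals $W$ and its right blocks are the intervals $W+l$.

Within any group, distinct blocks are at distance greater than $l/2$. The groups have at most $8n/p\le32n/l$ blocks in total. The joint law of $k$ blocks separated in this way is within $k\beta(\lceil l/2\rceil)$ of the product of their laws. By maximal coupling we can therefore construct, for each group, independent blocks with the correct individual laws. All of them coincide with the true blocks outside an event of probability at most $32(n/l)\beta(\lceil l/2\rceil)$.

Inequality (4.1) remains valid for the independent blocks, since correlations between blocks are now zero. Fix a group and a level $m$, and condition on the left blocks. Apply Proposition 1(b) with $A=(S_I)$, $B=(S_{J+l})$, $\sigma^2=mM\tau$, and $\varepsilon u_m^{-1/4}$ in place of $\varepsilon$. The corresponding part of (4.10) is, for all $h\in H$, at most

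$$\varepsilon u_m^{-1/4}\sum\big(\|\kappa_hS_I\|^2+\|\kappa_hS_{J+l}\|^2\big)+D'$$

in absolute value, where $D'$ has size

$$\varepsilon^{-3}u_m^{3/4}mM\tau=\varepsilon^{-3}u_m^{-1/4}n^2s.$$

Each level meets at most seven groups. At a given level the intervals $I$ are disjoint, and so are the intervals $J+l$. Thus, on the coupling event, Lemma 1 gives

$$|U(h)|\le C\varepsilon\sum_mu_m^{-1/8}(v(h)+D_m)+\sum_mD_m'',$$

where $D_m$ has size $s$ and $D_m''$ has size $\varepsilon^{-3}u_m^{-1/4}s$. Summing the geometric series proves the lemma. □

**4.6. Moments in the autoregressive model.** From now on (3.1) holds, $T$ is large, and constants may depend on $d$. Put

$$\gamma_k(y)=(2\pi)^{-d/2}\big\{(y+2-2\rho^{|k|})^{-d/2}-(y+2)^{-d/2}\big\}.$$

Then $E\langle\kappa_he_i,e_j\rangle=\gamma_{i-j}(h^2)$, and so

$$V(h):=Ev(h)=\frac1n\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\gamma_k(2h^2),\qquad EU(h)=\frac2N\sum_{l<k<n}(n-k)\gamma_k(h^2).\tag{4.11}$$

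For $0<y\le2$ we have $\gamma_k(y)\asymp(y+|k|\Delta)^{-d/2}$ if $|k|\Delta\le1$, and $0\le\gamma_k(y)\le C\rho^{|k|}$ otherwise. Consequently, for $h\le1$,

$$V(h)\asymp\frac1n\sum_{k\in\mathbb Z}\gamma_k(h^2)\asymp\frac1{nh^d}+\frac1T\int_0^1(h^2+u)^{-d/2}du,\qquad b(h)\asymp h^4.\tag{4.12}$$

Also $b(h)\sim c_0h^4$ as $h\to0$, for some $c_0>0$.

**LEMMA 4.** *Let $\chi$ be one of $\kappa$, $\kappa^2$, $t\cdot\nabla\kappa$ and $t\cdot\nabla(\kappa^2)$, and put $\chi_h(t)=\chi(ht)$. Let $w_{ij}=w_{ji}\in[0,1]$ be nonrandom. Then, for $1/T\le h\le1$,*

$$\mathrm{Var}\Big(n^{-2}\sum_{i,j}w_{ij}\langle\chi_he_i,e_j\rangle\Big)\le\frac CT\big\{V(h)+V(h)^2\log^3T\big\}.$$

PROOF. Cut time into consecutive blocks of length $L=\lceil(2d+2)\Delta^{-1}\log T\rceil$, the last possibly shorter. Then $\beta(L)\le CT^{-2d-2}$. Write the statistic as $\sum_{a,b}W_{ab}$, according to the blocks containing $i$ and $j$.

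The inverse transform of $\chi$ is bounded in absolute value by $CK_2$, so

$$|\langle\chi_he_i,e_j\rangle|\le CK_{2h}(X_i-X_j)+C\le CT^d.\tag{4.13}$$

In particular $\sum_{a,b}\sup|W_{ab}|\le CT^d$. In the second moments below we may therefore treat stretches separated by a full block as independent, at a total cost $O(T^{-2})=O(V(h)/T)$.

First consider terms with $|a-b|\ge2$. A product $W_{ab}W_{a'b'}$ of two such terms then has mean zero if one of its four indices is at distance at least 2 from the other three. For each $(a,b)$, at most 36 pairs $(a',b')$ remain. Conditioning on block $a$ and using (4.1), $\chi^2\le C\kappa$ and (4.12), we get

$$EW_{ab}^2\le\frac C{n^4\Delta}\sum_{j\in\text{block }b}E\Big\|\chi_h\sum_{i\in\text{block }a}w_{ij}e_i\Big\|^2\le\frac{CL^2V(h)}{n^3\Delta}.$$

There are $O(n^2/L^2)$ pairs, so these terms contribute $O(V(h)/T)$.

Now consider $|a-b|\le1$. Uniformly in $x$ and $z$,

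$$\sum_{k=0}^{2L}E[K_{2h}(X_{j+k}-z)\mid X_j=x]\le C\sum_{k=0}^{2L}(h^2+1-\rho^{2k})^{-d/2}\le CnV(h)\log T=:\Gamma.$$

Expanding the square and using the Markov property gives

$$E\Big(\sum_{k=0}^{2L}K_{2h}(X_{i+k}-X_i)\Big)^2\le2\Gamma^2.$$

By (4.13) and Minkowski's inequality, $EW_{ab}^2\le C(L\Gamma/n^2)^2$. There are $O(n/L)$ such terms, and each is separated by a full block from all but a bounded number of the others. They contribute $O(L\Gamma^2/n^3)=O(V(h)^2\log^3T/T)$ to the variance. □

**4.7. Proof of Theorem 2.** (i) We verify (2.3). Fix $a>0$ and put $h_1=aT^{-1/4}$. For $h\ge h_1$ we have $Tb(h)\ge ca^4$. For $h\le h_1$ we have $v(h)\ge v(h_1)$.

By (4.12), $TV(h_1)\to\infty$. For $d\ge2$ this is because the integral diverges, and for $d=1$ because $T/(nh_1)=(n\Delta^5)^{1/4}/a$. Lemma 4 now gives $v(h_1)/V(h_1)\to1$ in probability. Since $a$ is arbitrary, $T\inf_h(b+v)\to\infty$ in probability. Apply (4.4) and Corollary 1.

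(ii) Fix $a\ge1$, and choose $h_1,h_2\in H$ with $T^{1/2}h_1^2\in[1,q^2]$ and $T^{1/2}h_2^2\in[a,q^2a]$. Let $P$ be the law (3.1). Let $P^\dagger$ be the stationary autoregression with variance $1-h_2^2$ and the same innovation variance. Its coefficient $\rho^\dagger=e^{-\Delta^\dagger}$ is given by

$$(1-h_2^2)\big(1-(\rho^\dagger)^2\big)=1-\rho^2.$$

Then $\Delta^\dagger\sim\Delta$ and $|\rho-\rho^\dagger|\le C\Delta h_2^2$. The Kullback–Leibler divergence between the sample laws therefore satisfies

$$\mathrm{KL}(P^\dagger\|P)\le Ch_2^4+\frac{n(\rho-\rho^\dagger)^2}{2(1-\rho^2)}\le Ca^2.$$

Let $f$ and $f^\dagger$ be the two marginal densities. Under $P^\dagger$, the mean of $\hat f_{h_2}$ is exactly $f$, and the squared bias of $\hat f_{h_1}$ for $f^\dagger$ is $O(1/T)$. Both integrated variances are $O(1/T)$, by (4.12) after rescaling and the boundedness of $n\Delta^5$. Hence there is $C_1$, not depending on $a$, such that for large $n$ the event

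$$\Omega=\Big\{\int(\hat f_{h_2}-f)^2\le C_1/T,\ \int(\hat f_{h_1}-f^\dagger)^2\le C_1/T\Big\}$$

has $P^\dagger(\Omega)\ge1/2$. On $\Omega$, the oracle error is at most $C_1/T$ for both densities.

On the other hand, $\int(f-f^\dagger)^2\ge4c_1a^2/T$ for an absolute constant $c_1>0$. So $\Omega=\Omega_0\cup\Omega_1$, where $\int(\tilde f-f)^2\ge c_1a^2/T$ on $\Omega_0$ and $\int(\tilde f-f^\dagger)^2\ge c_1a^2/T$ on $\Omega_1$. Either $P^\dagger(\Omega_1)\ge1/4$ or $P^\dagger(\Omega_0)\ge1/4$. In the second case, the inequality

$$P^\dagger(\Omega_0)\log\{1/P(\Omega_0)\}\le\mathrm{KL}(P^\dagger\|P)+\log2$$

bounds $P(\Omega_0)$ away from zero. It remains to choose $a$ with $c_1a^2\ge A(C_1+1)$. □

**4.8. Proofs of Theorem 3 and Corollary 2.** Put $R=b+V$ and $y=h^2/h_*^2$. Since $d\ge3$, (4.11) and (4.12) give, for $h\le1$,

$$R(h)\ge ch_*^4(y^2+y^{1-d/2}),\qquad0\le EU(h)\le Ch_*^4\Big(y+\frac{l_n+1}{l_n^*}\Big)^{1-d/2}.\tag{4.14}$$

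In particular $TR(h)\ge cT^{1/5}$.

By Lemma 4, the variances of $v(h)$, $U(h)$ and their derivatives in $\log h$ are at most $CT^{-1/5}R(h)^2$ on $[1/T,1]$. The same bound holds for the linear terms in (4.2) and (4.3) and their derivatives, since (4.1) bounds their variances by $Ch^4/T$.

Cover $[1/T,1]$ by $O(\log T)$ subintervals of the form $[h',2h']$. On each, $R$ varies by a bounded factor, and $\sup\xi^2\le C\int\{\xi^2+(h\xi')^2\}\,dh/h$ for every smooth $\xi$. Applying this to the centred terms and summing, we obtain, uniformly on $[1/T,1]$,

$$\mathrm{ISE}(h)=R(h)(1+o_P(1)),\qquad CV_{l_n}(h)-\zeta=R(h)(1+o_P(1))-2EU(h).\tag{4.15}$$

If $(l_n+1)/l_n^*\to\infty$, then $\sup EU=o(\inf R)$ by (4.14), and asymptotic optimality follows.

Otherwise, pass to a subsequence along which $(l_n+1)/l_n^*\to\lambda<\infty$ and $1/l_n^*\to\lambda_0\le\lambda$. Then $l_n/n\to0$. If $\lambda_0=0$, let $\mu$ be Lebesgue measure on $\mathbb R$. If $\lambda_0>0$, let $\mu$ give mass $\lambda_0$ to each point of $\lambda_0\mathbb Z$; in this case $l_n$ is eventually constant.

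Dominated convergence in (4.11), with the bound $\gamma_k(h^2)\le C(h^2+|k|\Delta)^{-d/2}$, shows that $R/h_*^4\to R_0$ and $EU/h_*^4\to U_0$, where

$$R_0(y)=c_0y^2+(2\pi)^{-d/2}\int(2y+2|u|)^{-d/2}\mu(du),$$

$$U_0(y)=(2\pi)^{-d/2}\int_{|u|\ge\lambda}(y+2|u|)^{-d/2}\mu(du).$$

The convergence is locally uniform in $y>0$, because $b$, $V$ and $EU$ are monotone.

The function $R_0$ is smooth and strictly convex, and it tends to infinity at both ends of $(0,\infty)$. It thus has a unique minimizer $y_0$. Since $U_0'<0$, we have $(R_0-2U_0)'(y_0)>0$. So at some $y_1<y_0$, the function $R_0-2U_0$ is strictly below its infimum over a neighbourhood of $y_0$. By (4.15), $\hat h(l_n)^2/h_*^2$ avoids that neighbourhood with probability tending to one. By (4.14), (4.15) and the convergence to $R_0$, the ISE ratio then exceeds a constant greater than one with probability tending to one. This proves necessity.

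Suppose now that $\lambda=0$. Then

$$R_0(y)-2U_0(y)=c_0y^2-c'(2-2^{1-d/2})y^{1-d/2}$$

for some $c'>0$, and this tends to $-\infty$ as $y\to0$. Fix $\eta>0$. By (4.14) and (4.15), with probability tending to one,

$$CV_{l_n}(h)-\zeta\ge-C\eta^{1-d/2}h_*^4\qquad\text{for all }h\in[1/T,1]\text{ with }y\ge\eta.$$

For a small enough fixed $y_1$, every $h$ with $y\in[y_1,q^2y_1]$ gives a smaller value, again with probability tending to one. Both candidate sets contain such an $h$. Hence $\hat h(l_n)/h_*\to0$ in probability. As $\inf_{H_n}R=O(h_*^4)$, (4.14) and (4.15) show that the ISE ratio tends to infinity. This proves Theorem 3.

In Corollary 2, sufficiency is Corollary 1. For necessity, take a subsequence with $l_n/n\to0$, and use (3.1) with $T=\{n/(l_n+1)\}^{1/2}$ and $H_n=H\cap[1/T,1]$. Then $\tau_n=o(n)$, and (2.3) holds by (4.14) and (4.15). But

$$(l_n+1)/l_n^*=T^{-d/(d+2)}\to0,$$

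so the ISE ratio tends to infinity by Theorem 3. □
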